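# HOW MANY SCENARIOS DOES PARETO ROBUST RANKING AND SELECTION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pareto robust Ranking and Selection replaces a continuous input uncertainty set by finitely many scenarios, and a design that is undominated on the whole set can thereby become dominated. In this study, we ask how many scenarios are needed to keep most of the Pareto robust designs. We assume that the mean response surfaces of the $r$ designs are independent copies of a stationary Gaussian field with Matérn-type smoothness $\nu$ on the $d$-dimensional torus, and that the scenarios are chosen without seeing the surfaces. Up to powers of $\log\log r$, the critical number of scenarios is $(\log r)^\gamma$, where $\gamma=d/(2\nu)$ for $\nu\le2$ and $\gamma=d(d+2)/(4\nu+4d)$ for $\nu\ge2$. Above this number, a regular grid keeps a fraction of the Pareto robust set that tends to one as $r\to\infty$. Below it, every choice of scenarios keeps a fraction that tends to zero.

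## 1 INTRODUCTION

Ranking and Selection (R&S) uses simulation to compare a finite set $S$ of designs. Under input uncertainty, the mean performance $h_i(\theta)$ of design $i$ depends on a parameter $\theta$ that is only known to lie in a set $\mathscr U$. One stream of research selects the design with the best worst case (Fan, Hong, and Zhang 2020; Wan, Li, and Hong 2024). Such a design can be dominated (Iancu and Trichakis 2014). Liu, Gao, and Lee (2017) therefore treat each scenario as an objective and seek the Pareto set of

$$\min_{i\in S}\ \{h_i(\theta),\ \theta\in\mathscr U\}.\tag{1}$$

They note that $\mathscr U$ may be continuous, replace it by a set $T$ of $s$ representative scenarios, and allocate the simulation budget for

$$\min_{i\in S}\ \{h_i(\theta),\ \theta\in T\}.\tag{2}$$

No amount of simulation on $T$ repairs the difference between (1) and (2). We ask how large $s$ must be for the two Pareto sets to nearly agree.

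Two lines of work come closest. The first counts the Pareto points among $r$ random vectors. With a fixed number $s$ of independent continuous coordinates, the expected count is asymptotic to $(\log r)^{s-1}/(s-1)!$ (Barndorff-Nielsen and Sobel 1966), and growing $s$ is treated by Jacobovic and Zuk (2023) and Ilienko and Jin (2026). Independence rules out the situation of interest here, where nearby scenarios are almost redundant. The second line studies the effect of a grid on the extreme value of one random path (Asmussen, Glynn, and Pitman 1995; Piterbarg 2004). A Pareto robust design, however, is selected by comparison with all the other paths, which changes both its own law and that of its closest competitors. To our knowledge, the number of scenarios needed to preserve a Pareto set of random surfaces has not been determined before.

We determine it, up to powers of $\log\log r$, for stationary Gaussian surfaces of any finite smoothness on a torus of any dimension. The main step is to show that, level by level, the shape of a Pareto robust design has a law comparable to an explicit log-concave one.

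The rest of the paper proceeds as follows. Section 2 gives the model, and Section 3 states the threshold and the results behind it. Section 4 discusses examples and Section 5 concludes. All proofs are in the Appendix.

## 2 PROBLEM STATEMENT

Let $S=\{1,\dots,r\}$ and $\mathscr U=(\mathbb R/\mathbb Z)^d$. Periodicity removes boundary effects, and our proofs use it. We consider the random configuration $h_i=\mu-X_i$. Here $\mu$ is any fixed function, and the $X_i$ are independent copies of a continuous centered Gaussian field $X$ with

$$E[X(\theta)X(\theta')]=\sum_{j\in\mathbb Z^d}\lambda_j\cos(2\pi j\cdot(\theta-\theta')),\qquad c_0\le\lambda_j(1+\|j\|_\infty)^{2\nu+d}\le c_0^{-1},\tag{3}$$

where $\lambda_j=\lambda_{-j}$ and $\nu,c_0>0$. This includes the periodic Matérn fields of smoothness $\nu$. We scale so that $\lambda_0=1$. The means $h_i$ are treated as exact, so the only error comes from the choice of scenarios.

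**Definition 1** (Pareto Robust Set on $T$) Design $l$ dominates design $i$ on a nonempty set $T\subset\mathscr U$ if $h_l\le h_i$ on $T$, with strict inequality somewhere. Let $S_p(T)$ be the set of designs that are not dominated on $T$, and let $S_p=S_p(\mathscr U)$.

**Definition 2** (Fill Distance) The fill distance of a finite set $T$ is $\Delta(T)=\max_{\theta\in\mathscr U}\min_{\theta'\in T}\|\theta-\theta'\|_\infty$, measured on the torus.

Ties have probability zero, so $S_p(T)\subset S_p$ almost surely. Hence $|S_p(T)|/|S_p|$ is the fraction of the Pareto robust designs that $T$ keeps.

## 3 THE CRITICAL NUMBER OF SCENARIOS

### 3.1 The Threshold

Define

$$\gamma_1=\frac d{2\nu},\qquad\gamma_2=\frac{d(d+2)}{4(\nu+d)},\qquad\gamma=\max\{\gamma_1,\gamma_2\}.$$

Thus $\gamma=\gamma_1$ for $\nu\le2$ and $\gamma=\gamma_2$ for $\nu\ge2$.

**Theorem 1** Under (3), there is a constant $C_*=C_*(\nu,d)$ such that the following holds, as $r\to\infty$, for deterministic nonempty finite sets $T=T_r$.

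(i) If $\Delta(T)^{-d}\ge(\log r)^\gamma(\log\log r)^{C_*}$, then $|S_p(T)|/|S_p|\to1$ in probability.

(ii) If $|T|\le(\log r)^\gamma(\log\log r)^{-C_*}$, then $|S_p(T)|/|S_p|\to0$ in probability.

The ratio $E|S_p(T)|/E|S_p|$ has the same limits.

A regular grid of $s$ points has $\Delta^{-d}=2^ds$, so the two parts match. By conditioning, the theorem also covers random scenarios that are independent of the surfaces. In particular, $s$ independent draws from a density bounded below have fill distance $O((\log s/s)^{1/d})$ with probability tending to one, so they attain the same exponent.

### 3.2 The Law of a Pareto Robust Design

Appendix A.1 shows that we may truncate (3) to $\|j\|_\infty\le J$ for some $J=J(r)\ge r$, and we do so from now on. Positive constants $c,C$ may change from line to line and depend only on $\nu,d,c_0$.

The field $X$ is now a standard Gaussian vector in the space $\mathcal H$ of real trigonometric polynomials of degree at most $J$ in each variable. The inner product is $\langle f,g\rangle=\sum_j\hat f_j\overline{\hat g_j}/\lambda_j$, with norm $|\cdot|$. The constant function $1$ is a unit vector, and $\langle f,1\rangle=\int f$. Write $x=z+w$, with $z$ constant and $\int w=0$. Normalize Lebesgue measure $dw$ so that $X$ has density $e^{-|x|^2/2}$ with respect to $dx=dz\,dw$.

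Let $Y$ be a copy of $X$, representing a competitor, and put

$$p_T(x)=P(Y\ge x\text{ on }T),\qquad p=p_{\mathscr U},\qquad F=-\log p.$$

Given $X_i=x$, design $i$ belongs to $S_p(T)$ with probability $(1-p_T(x))^{r-1}$. For $L>0$, let $x_L(w)=z_L(w)+w$ solve $F(x_L(w))=L$, and set

$$q_L(w)=\exp\{L-|x_L(w)|^2/2\},\qquad A(L)=\int q_L(w)\,dw.$$

Let $Q_L$ be the law under which $w$ has density $q_L/A(L)$ and $x=x_L(w)$. We use the scales

$$u=\sqrt{2L},\qquad\ell=\log L,\qquad n=\lceil u^{1/(\nu+d)}\rceil.$$

**Lemma 1** The point $x_L(w)$ exists and is unique, and the following hold.

(a) If $F(x)=L\ge2$, then $|\nabla F(x)|\le u$, $z\le u$ and $\partial_zF(x)\ge cu$.

(b) The function $q_L(w)$ is log-concave in $(L,w)$ and nondecreasing in $L$.

(c) For large $L$ and all $t\ge0$, $A(L+t)\le e^{\beta t}A(L)$, where $\beta=C\ell n^{-\nu}/u$.

The next lemma connects $Q_L$ with the Pareto robust set. Let $M=E|S_p|$, and let $\pi_r$ be the law of $X_1$ given $1\in S_p$.

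**Lemma 2** (a) Under $\pi_r$, $F-\log r$ is bounded in probability.

(b) If measurable sets $B_r$ satisfy $Q_{\log r+t}(x\in B_r)\to0$ for every fixed $t\in\mathbb R$, then $\pi_r(B_r)\to0$.

(c) For fixed $t\ge0$ and large $r$, $rP(F(X)\ge\log r+t)\ge ce^{-t}M$.

### 3.3 The Gap to a Dominating Design

In this subsection, $L=\log r+t$ with $t$ fixed and $r$ large. Let $P_x$ be the law of the gap $D=Y-x$ given $Y\ge x$ on $\mathscr U$. Under $P_L$, first draw $x$ from $Q_L$ and then draw $D$ from $P_x$. The conditioning event has probability of order $1/r$. Nevertheless, the gap fluctuates on no larger a scale than an unconditioned surface, and its mean is small.

**Lemma 3** The law $P_L$ is invariant under translations of $\mathscr U$, and the following hold.

(a) $E_L\exp\langle v,D\rangle\le e^2$ whenever $|v|\le1$.

(b) $E_LD(\theta)\le C\ell n^{-\nu}$ for every $\theta$.

(c) For every nonnegative $f\in\mathcal H$ and every $y>0$,

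$$E_L\langle\nabla F(x),f\rangle\le u\int f,\qquad P_L\Big(\langle x,f\rangle>y\big(|f|+u{\textstyle\int}f\big)\Big)\le Ce^{-cy}.$$

A typical Pareto robust design escapes a competitor by a margin of order $1/u$, and $T$ must contain a scenario where it does so. The next lemma shows that such scenarios are rare.

**Lemma 4** There is $C_1=C_1(\nu,d)$ such that, for fixed $K>0$, large $r$ and every $\theta$,

$$P_L(D(\theta)<K/u)\le L^{-\gamma}\ell^{C_1}.$$

These estimates determine whether restricting attention to $T$ makes a design easier to dominate.

**Theorem 2** In $Q_L$-probability, $p_T(x)/p(x)\to1$ under the condition of Theorem 1(i), and $p_T(x)/p(x)\to\infty$ under the condition of Theorem 1(ii).

## 4 EXAMPLES

Table 1 lists the exponent for several Matérn fields.

Table 1: The exponent $\gamma$.

| | $\nu=1/2$ | $\nu=3/2$ | $\nu=2$ | $\nu=5/2$ | $\nu=7/2$ |
|---|---|---|---|---|---|
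| $d=1$ | 1 | 1/3 | 1/4 | 3/14 | 1/6 |
| $d=2$ | 2 | 2/3 | 1/2 | 4/9 | 4/11 |
| $d=3$ | 3 | 1 | 3/4 | 15/22 | 15/26 |

### 4.1 Rough Configuration

Take $d=1$. For a stationary Gaussian path with correlation $1-c|\theta|^\alpha+o(|\theta|^\alpha)$, the critical mesh for detecting an exceedance of a high level $u$ is $u^{-2/\alpha}$ (Piterbarg 2004). When $\nu<1$, the Matérn field has $\alpha=2\nu$, and at $u=\sqrt{2\log r}$ this gives the same exponent as Theorem 1. For example, locally Brownian surfaces need about $\log r$ scenarios.

### 4.2 Smooth Configuration

For $\nu>1$ the two problems separate. The exponent for exceedances stays at $1/2$, whereas $\gamma$ keeps decreasing and tends to zero as $\nu\to\infty$. Smoothness helps because it makes the gap to a dominating design small and flat. At $\nu=2$, the main source of error changes from fluctuations between neighboring scenarios to the curvature of that gap.

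## 5 CONCLUSIONS

For independent stationary Gaussian surfaces satisfying (3), the number of scenarios needed to preserve most of the Pareto robust set is $(\log r)^\gamma$, up to powers of $\log\log r$. No placement chosen in advance improves on the exponent of a regular grid or of random sampling. Future work could remove the $\log\log r$ factors, allow uncertainty sets with a boundary, or choose the scenarios sequentially from simulation output.

## A APPENDIX: PROOFS

### A.1 Preliminaries

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use four known results.

1. Marginals of log-concave functions are log-concave (Prékopa 1973).
2. If $Y$ is standard Gaussian, $B$ is closed and $P(Y\in B)\ge\Phi(a)$, then $P(\operatorname{dist}(Y,B)\le y)\ge\Phi(a+y)$ for $y\ge0$. This is the isoperimetric inequality (Borell 1975).
3. A trigonometric polynomial of degree at most $m$ satisfies Bernstein's inequality $\|\partial_if\|_\infty\le2\pi m\|f\|_\infty$.
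4. If $R$ is a probability measure with log-concave density and $N$ is a seminorm, then (Lovász and Simonovits 1993; Guédon 1999)

$$R(N>y)\le R(N>1)^{(y+1)/2},\qquad y\ge1.\tag{4}$$

Together with Markov's inequality, (4) gives $R(N>yE_RN)\le Ce^{-cy}$.

*Frequency blocks.* By (3), $\|f\|_\infty\le C|f|$ on $\mathcal H$. Let $f^{(m)}$ be the part of $f$ with frequencies $m<\|j\|_\infty\le2m$. If a random $Z\in\mathcal H$ satisfies $Ee^{\langle v,Z\rangle}\le e^2$ for all $|v|\le1$, then

$$E\|Z^{(m)}\|_\infty\le Cm^{-\nu}\log m,\qquad m\ge2.\tag{5}$$

Indeed, the functional $f\mapsto f^{(m)}(\theta)$ has norm at most $Cm^{-\nu}$. By Bernstein's inequality, the supremum is at most twice the maximum over a net of $(Cm)^d$ points. A union bound gives (5), which applies in particular to $X$.

*Truncation.* By (5), the dyadic partial sums of the original field converge uniformly almost surely. The minimum of $X_l-X_i$ over $T$, or over $\mathscr U$, has no atom, because its constant term is an independent normal variable. We can therefore choose $J\ge r$ so that, with probability at least $1-r^{-2}$, truncation changes neither $S_p(T)$ nor $S_p$. Their expected sizes are at least one and change by at most $1/r$. It thus suffices to prove Theorem 1 for the truncated fields.

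*Bumps.* Let

$$b_m(\theta)=\prod_{i=1}^d\Big(\frac{\sin\pi m\theta_i}{m\sin\pi\theta_i}\Big)^2.$$

This rescaled Fejér kernel has degree less than $m$ and satisfies $0\le b_m\le b_m(0)=1$. It is at least $(2/\pi)^{2d}$ when $\|\theta\|_\infty\le1/(2m)$. It vanishes at the nonzero points of the lattice $(m^{-1}\mathbb Z/\mathbb Z)^d$, and its translates by this lattice sum to one. Finally, by (3),

$$\int b_m=m^{-d},\qquad|b_m|^2\le Cm^{2\nu+d}\int b_m^2\le Cm^{2\nu}.\tag{6}$$

### A.2 Proof of Lemma 1

Substituting $Y=x+D$ gives

$$\psi(x):=\frac{|x|^2}2-F(x)=\log\int_{D\ge0}e^{-\langle x,D\rangle-|D|^2/2}\,dD,\qquad\nabla F(x)=x+E_xD.\tag{7}$$

The function $\psi$ is smooth and convex, being a logarithmic Laplace transform. It is nonincreasing in $z$, since $\partial_z\psi=-E_x\int D$. The function $F$ is convex by Prékopa's theorem. As a function of $z$, it is positive, with limits $0$ at $-\infty$ and $\infty$ at $+\infty$. Hence $\partial_zF>0$, and $z_L(w)$ is well defined and smooth.

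(a) Convexity of $\psi$ gives

$$F(x+v)\le F(x)+\langle\nabla F(x),v\rangle+|v|^2/2.\tag{8}$$

Taking $v=-\nabla F(x)$ and using $F\ge0$ yields $|\nabla F(x)|\le u$. By (7), $z\le\partial_zF\le u$.

The set $\{y\ge x\}$ has probability $e^{-L}\ge\Phi(-u)$, and its $u$-neighborhood lies in $\{y\ge x-Cu\}$. Isoperimetry gives $F(x-Cu)\le\log2$. By convexity, $\partial_zF(x)\ge(L-\log2)/(Cu)\ge cu$.

(b) The set $\{(z,L,w):F(z+w)\le L\}$ is convex, so $z_L(w)$ is concave in $(L,w)$. It is also increasing in $L$. Now $\log q_L(w)=-\psi(z_L(w)+w)$, and $-\psi$ is concave and nondecreasing in $z$. This proves (b). Consequently $A$ is nondecreasing and, by Prékopa's theorem, log-concave.

(c) A change of variables shows that $(F(X),X-\int X)$ has density

$$e^{-L}q_L(w)\big/\partial_zF(x_L(w)).\tag{9}$$

Integrating over the levels in $[L,L+1]$ gives

$$P(F(X)\ge L)\ge ce^{-L}A(L)/u,\qquad L\ge2.\tag{10}$$

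We bound the left side by combining isoperimetry with a shifted small ball, in the manner of Kuelbs and Li (1993). Let $\Pi$ be the projection onto the frequencies $\|j\|_\infty\le n$, of rank $k\le Cn^d$. By (5), $P(\|X-\Pi X\|_\infty\le a)\ge1/2$ for $a=Cn^{-\nu}\log n$.

Let $\rho$ be the distance in $\mathcal H$ from $X-\Pi X$ to $\{v\in\ker\Pi:\|v\|_\infty\le a\}$. It is independent of $\Pi X$, and isoperimetry gives $P(\rho>y)\le1-\Phi(y)$ for $y\ge0$. Thus $X=f+v$, where $\|v\|_\infty\le a$ and $|f|^2=|\Pi X|^2+\rho^2$ is stochastically at most $\chi^2_{k+1}$. Also,

$$P(\|Y\|_\infty\le2a)\ge\tfrac12P(|\Pi Y|\le ca)\ge e^{-Cn^d\ell}.$$

Shifting a symmetric set by $g$ multiplies its Gaussian measure by at least $e^{-|g|^2/2}$. Since $\|Y-f-3a\|_\infty\le2a$ implies $Y\ge X$, we get

$$F(X)\le(|f|+3a)^2/2+Cn^d\ell.$$

We have $au\le Cn^d\ell=o(L)$, so $F(X)\ge L$ forces $|f|^2/2\ge L-Cn^d\ell$. Chernoff's bound with parameter $1-1/L$ gives $P(\chi^2_{k+1}/2\ge y)\le L^{(k+1)/2}e^{1-y}$ for $y\le L$. Together with (10), this proves $\log A(L)\le Cn^d\ell$.

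Next, $A(2)=e^2E\varphi(z_2(W))$, where $W=X-\int X$. By (5), we can choose a constant $C_0$ with $P(\|W\|_\infty\le C_0)\ge1/2$. If $\|w\|_\infty\le C_0$, then

$$\tfrac12\Phi(-z-2C_0)\le p(z+w)\le\Phi(-z),$$

so $-2C_0\le z_2(w)\le2$. Hence $A(2)\ge c$. By concavity, every slope of $\log A$ to the right of $L$ is at most

$$\frac{\log A(L)-\log A(2)}{L-2}\le\frac{Cn^d\ell}{u^2}\le\frac{C\ell n^{-\nu}}u.\qquad\blacksquare$$

### A.3 Proof of Lemma 2

Put $B=A(\log r)/\sqrt{\log r}$. The measure $M\pi_r$ has density $r(1-p)^{r-1}$ with respect to the law of $X$. Its mass on $\{F<2\}$ tends to zero.

For $L=\log r+t\ge2$ and large $r$, Lemma 1 gives $A(L)\le e^{|t|/2}A(\log r)$. Also $(\log r)/L\le1+|t|$. By (9), on $\{F\ge2\}$ we therefore have

$$M\pi_r(dt,dw)\le CB\,\omega(t)\,dt\,Q_{\log r+t}(dw),\qquad\omega(t)=(1+|t|)\exp\{-t+|t|/2-e^{-t}/2\}.\tag{11}$$

The function $\omega$ is integrable and $M\ge1$, so $M\le CB$ for large $r$. Part (c) now follows from (10) and the monotonicity of $A$.

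A design with $F\ge\log r$ is undominated with probability at least $1/e$, so (10) also gives $M\ge cB$. Dividing (11) by $M$ proves (a), and dominated convergence proves (b). $\blacksquare$

### A.4 Proof of Lemma 3

Translations of $\mathscr U$ preserve the norm, the constant functions and the cone $\{D\ge0\}$. They therefore preserve $P_L$.

(a) Convexity of $F$ gives $\psi(x-v)+\psi(x+v)-2\psi(x)\le|v|^2$. Hence, for $x=x_L(w)$ and $|v|\le1$,

$$q_L(w)\,E_xe^{\langle v,D\rangle}=e^{\psi(x-v)-2\psi(x)}\le e^{1-\psi(x+v)}.$$

By (8), $F(x+v)\le L+u+1$. Since $-\psi$ is nondecreasing in $z$, it follows that

$$e^{-\psi(x+v)}\le q_{L+u+1}\big(w+v-{\textstyle\int}v\big).$$

Integrating in $w$ gives $E_Le^{\langle v,D\rangle}\le eA(L+u+1)/A(L)$. This is at most $e^2$ by Lemma 1(c), because $\beta u\to0$.

(b) We have

$$\partial_L\log q_L(w)=\frac{E_x\int D}{\partial_zF(x)}\ge\frac1uE_x\int D.$$

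Fatou's lemma and Lemma 1(c) give $\int\partial_Lq_L\,dw\le\beta A(L)$. Thus $E_L\int D\le\beta u$, and translation invariance proves (b).

(c) By translation invariance, $E_Lw=0$ and $E_L\nabla F$ is the constant function $E_L\partial_zF\le u$. This gives the first claim.

Since $F$ is nondecreasing in the pointwise order, $\langle\nabla F,f\rangle\ge0$. By (7) and $z\le u$,

$$\langle w,f\rangle\ge-u\int f-E_x|\langle D,f\rangle|.$$

The left side has mean zero, so (a) gives $E_L|\langle w,f\rangle|\le C(|f|+u\int f)$. The law of $w$ is log-concave, so (4) gives an exponential tail on this scale. Finally, $\langle x,f\rangle\le u\int f+\langle w,f\rangle$. $\blacksquare$

### A.5 Proof of Lemma 4

Put $\eta=K/u$. The probability does not depend on $\theta$. We bound it once with exponent $\gamma_1$ and once with exponent $\gamma_2$.

*The first bound.* Let $m=\lfloor(u/\ell^2)^{1/\nu}\rfloor$ and $f=b_m/|b_m|$. Write $Y=\xi f+Y'$, where $\xi$ is standard normal and independent of $Y'\perp f$.

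Fix $x$. Since $f\ge0$, the event $\{Y\ge x\}$ has the form $\{\xi\ge a\}$, where $a=a(Y')\in(-\infty,\infty]$. Differentiating $p(x+yf)=E\Phi(-a-y)$ at $y=0$ gives

$$\langle\nabla F(x),f\rangle=E_x[\varphi(a)/\Phi(-a)].$$

Because $D(0)\ge(\xi-a)f(0)$, the event $D(0)<\eta$ implies $\xi<a+\tau$, where $\tau=\eta|b_m|$. By (6), $\tau\le1/\ell$ for large $r$.

If $a\ge-\ell$, then $\varphi\le e\varphi(a)$ on $[a,a+\tau]$. If $a<-\ell$, then $P(\xi<a+\tau\mid\xi\ge a)\le2\Phi(1-\ell)$. Hence

$$P_x(D(0)<\eta)\le e\eta\langle\nabla F(x),b_m\rangle+2\Phi(1-\ell).$$

By Lemma 3(c) and (6),

$$P_L(D(0)<\eta)\le eKm^{-d}+2\Phi(1-\ell)\le L^{-\gamma_1}\ell^{2d/\nu+1}.$$

*The second bound.* Let $f_0=n^{-\nu}b_n$, and let $f_i=f_0\cdot(1+\sin2\pi n\theta_i)$ for $1\le i\le d$. These functions are nonnegative and, as in (6), satisfy $|f_i|+u\int f_i\le C$. By Lemma 3(a,c), the event

$$G=\{\langle x+D,f_i\rangle\le\ell^2\text{ for }0\le i\le d\}$$

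fails with probability at most $Ce^{-c\ell^2}$.

Fix $x$. For $\theta\in I=[-1/(8n),1/(8n)]^d$, let $B_\theta=\{D\ge0,\ D(\theta)<\eta\}\cap G$. For $\alpha\in[0,\ell^{-2}]^{d+1}$, put $f_\alpha=\sum_i\alpha_if_i$. Adding $f_\alpha$ to a point of $B_\theta$ keeps it nonnegative and multiplies its density by

$$\exp\{-\langle x+D,f_\alpha\rangle-|f_\alpha|^2/2\}\ge c.$$

Thus $P_x(B_\theta)\le CP_x(B_\theta+f_\alpha)$. Averaging over $\theta$ and $\alpha$ gives

$$\frac1{\operatorname{vol}I}\int_IP_x(B_\theta)\,d\theta\le Cn^d\ell^{2d+2}\sup_D\operatorname{vol}\Omega_D,\tag{12}$$

where

$$\Omega_D=\{(\theta,\alpha)\in I\times[0,1]^{d+1}:\ D-f_\alpha\ge0,\ (D-f_\alpha)(\theta)<\eta\}.$$

Change variables to $\sigma_i=\sin2\pi n\theta_i$, so that $d\theta\le Cn^{-d}d\sigma$. Write $g(\sigma)=D(\theta)/f_0(\theta)$, $\zeta=(\alpha_1,\dots,\alpha_d)$ and $\delta=\eta/\min_If_0\le CKn^{-d}$.

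Divide the constraints defining $\Omega_D$ by $f_0$. For fixed $(\sigma,\zeta)$, they confine $\alpha_0$ to an interval of length $\delta$. They also force $\sigma$ to minimize $g(\sigma)-\zeta\cdot\sigma$ over the image of $I$ to within $\delta$. Adding the resulting inequalities for two such pairs gives

$$(\zeta-\zeta')\cdot(\sigma-\sigma')\ge-2\delta.$$

We now use the parametrization of Minty (1962). If $\sigma+\zeta=\sigma'+\zeta'$, the last inequality reads $\|\sigma-\sigma'\|_2^2\le2\delta$. Since $\sigma+\zeta$ ranges over a bounded set, the admissible pairs have volume at most $C\delta^{d/2}$. Hence $\operatorname{vol}\Omega_D\le Cn^{-d}\delta^{1+d/2}$.

Insert this in (12) and average over $x$. We obtain

$$P_L(D(0)<\eta)\le C\ell^{2d+2}(Kn^{-d})^{1+d/2}+Ce^{-c\ell^2}\le L^{-\gamma_2}\ell^{2d+3}.\qquad\blacksquare$$

### A.6 Proof of Theorem 2

**Few scenarios.** Take $C_*>C_1$. Fix $y>0$, and put $x=x_L(w)$ and $x'=x_{L-y}(w)$. By Lemma 1(a), $x-x'$ is a constant between $0$ and $Cy/u$. Hence

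$$p_T(x)\ge p(x')\,P_{x'}\big(\min_TD\ge Cy/u\big)=e^yp(x)\,P_{x'}\big(\min_TD\ge Cy/u\big).$$

Apply Lemma 4 at level $L-y$ and take a union bound over $T$. The last probability is then at least $1/2$ on a set of $w$ whose $Q_{L-y}$-measure tends to one. By Lemma 1(b,c), $Q_L\ge(1-o(1))Q_{L-y}$ as laws of $w$. So $p_T/p\ge e^y/2$ with $Q_L$-probability tending to one, and $y$ is arbitrary.

**Many scenarios.** We map gaps that are nonnegative on $T$ to gaps that are nonnegative everywhere, at a negligible cost in measure.

Write $\Delta=\Delta(T)$ and $\varepsilon=u(\Delta^\nu+\Delta^2n^{2-\nu})$. The definitions of $\gamma_1$ and $\gamma_2$ give

$$\varepsilon\le C(L^{\gamma_1}\Delta^d)^{\nu/d}+C(L^{\gamma_2}\Delta^d)^{2/d}.$$

Taking $C_*>d(d+4)/\min\{\nu,2\}$, we obtain

$$\varepsilon\,\ell^3\log^{d+1}(1/\Delta)\to0,\qquad\text{and in particular}\qquad\Delta^2n^{d+2}\to0.\tag{13}$$

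*Step 1: interpolation.* For each $\theta$, choose points of $T+\mathbb Z^d$ within distance $\Delta$ of the $2^d$ points $\theta+2\Delta(\pm1,\dots,\pm1)$. One lies in each orthant around $\theta$, so $\theta$ is a convex combination of them. Let $\mathcal If(\theta)$ be the same combination of the values of $f$. Then $\mathcal I$ is linear, and $\mathcal If\ge0$ whenever $f\ge0$ on $T$. By Taylor's formula,

$$|f-\mathcal If|(\theta)\le\min\Big\{2\|f\|_\infty,\ C\Delta^2\sup_{\|\theta'-\theta\|_\infty\le3\Delta}\|\nabla^2f(\theta')\|\Big\}.\tag{14}$$

For each of the $n^d$ points $a\in(n^{-1}\mathbb Z/\mathbb Z)^d$, let $g_a=b_n(\cdot-a)$ and define the seminorm

$$V_a(D)=(\pi/2)^{2d}\sup_{\|\theta-a\|_\infty\le1/(2n)}|D-\mathcal ID|(\theta).$$

If $D\ge0$ on $T$, then

$$\Psi(D):=D+\sum_aV_a(D)g_a\ge0\quad\text{on }\mathscr U.$$

*Step 2: the Jacobian.* The $g_a$ are linearly independent, and $\Psi$ preserves each coset of their span. On such a coset, use the coefficients of the $g_a$ as coordinates.

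By (14), Bernstein's inequality and $\sum_ag_a=1$, the map $\Psi$ is the identity plus a map with Lipschitz constant $C\Delta^2n^2$ in the maximum norm. It is therefore injective. Almost everywhere, its Jacobian determinant has modulus at least $(1-C\Delta^2n^2)^{n^d}$, which is $1-o(1)$ by (13).

*Step 3: the size of the correction.* Decompose $D=\Pi D+\sum_{m=n,2n,4n,\dots}D^{(m)}$, with $\Pi$ as in A.2. By Lemma 3(a), (5), (14) and Bernstein's inequality, the high frequencies contribute to $E_LV_a(D)$ at most

$$C\sum_m\min\{1,\Delta^2m^2\}\,m^{-\nu}\log m\le C(\varepsilon/u)\log^2(1/\Delta).$$

The function $\Pi D$ is the convolution of $D$ with the product Dirichlet kernel. By summation by parts, the second derivatives of this kernel are bounded by $Cn^2\prod_i\min\{n,1/|\theta_i|\}$, where $|\theta_i|$ is the distance to $\mathbb Z$. This bound has integral at most $Cn^2\log^dn$, and a shift by at most $4/n$ changes it by at most a constant factor. Since $D\ge0$ under $P_L$, (14) and Lemma 3(b) give

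$$E_LV_a(\Pi D)\le C\Delta^2n^{2-\nu}\ell\log^dn.$$

Altogether, $E_LV_a(D)\le C(\varepsilon/u)\log^{d+1}(1/\Delta)$. Define the seminorm

$$N(D)=\max\Big\{\ell^3n^\nu\sum_aV_a(D),\ \ \ell^{-2}n^{-\nu}\max_a|\langle D,g_a\rangle|\Big\}.$$

The first entry has mean tending to zero by (13). The second exceeds one with probability at most $Cn^de^{-c\ell^2}$, by Lemma 3(a) and (6). Thus $P_L(N(D)>1)\to0$. Using Lemma 3(c) as well, we find that with $Q_L$-probability tending to one,

$$P_x(N(D)\le1)\ge1-o(1)\qquad\text{and}\qquad\max_a\langle x,g_a\rangle\le\ell^2n^\nu.\tag{15}$$

*Step 4: comparison of measures.* Fix $x$ satisfying (15). If $N(D)\le3$ and $f=\Psi(D)-D$, then

$$\langle x+D,f\rangle+|f|^2/2\le12/\ell+C/\ell^6.$$

So the Gaussian density at $x+\Psi(D)$ is at least $1-o(1)$ times that at $x+D$.

Let $R$ be the law of $Y-x$ given $Y\ge x$ on $T$, which is log-concave. Steps 1 and 2, with a change of variables on each coset, give

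$$p_T(x)\,R(N\le3)\le(1+o(1))p(x).$$

On the other hand, (15) gives

$$p_T(x)\,R(N\le1)\ge(1-o(1))p(x).$$

With $\rho=R(N\le1)$, inequality (4) says that $R(N\le3)\ge\rho(2-\rho)$. Dividing the two displays gives $2-\rho\le1+o(1)$, so $\rho\to1$. The first display now yields $p_T(x)\le(1+o(1))p(x)$. The inequality $p_T\ge p$ always holds. $\blacksquare$

### A.7 Proof of Theorem 1

We have

$$\frac{E|S_p(T)|}M=\int\Big(\frac{1-p_T(x)}{1-p(x)}\Big)^{r-1}\pi_r(dx).$$

By Lemma 2(a), $rp$ is bounded away from zero and infinity in $\pi_r$-probability. By Lemma 2(b), the limits in Theorem 2 hold in $\pi_r$-probability. The integrand lies in $[0,1]$ and tends in probability to one in case (i) and to zero in case (ii). This proves the claims about expectations. Applying case (ii) to a single scenario, for which $|S_p(T)|=1$, shows that $M\to\infty$.

Fix $t\ge0$. The number of designs with $F(X_i)\ge\log r+t$ is binomial. By Lemma 2(c), its mean $m_t$ satisfies $m_t\ge ce^{-t}M\to\infty$, so this number exceeds $m_t/2$ with probability tending to one. The expected number of these designs that are dominated is at most $e^{-t}m_t$. By Markov's inequality,

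$$P(|S_p|\ge m_t/4)\ge1-4e^{-t}-o(1).$$

Hence $M/|S_p|$ is bounded in probability. Markov's inequality, applied to $|S_p\setminus S_p(T)|/M$ in case (i) and to $|S_p(T)|/M$ in case (ii), completes the proof. $\blacksquare$
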